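# Singularly Perturbed Averaging without Hyperbolicity, with Application to 3D Source Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study singularly perturbed systems under periodic high-amplitude, high-frequency forcing, in which the fast state evolves on the time scale of the forcing. Abdelgalil, Eldesoukey and Taha showed that such a system inherits practical stability from a reduced averaged system when its boundary layer is linear and Hurwitz. We extend their theorem to nonlinear, ultimately bounded boundary layers that satisfy dissipation, smoothness and nonresonance conditions of matching order. The fast equilibria may be degenerate and non-unique. For $C^2$ data and a globally asymptotically stable fast equilibrium that depends continuously on the slow state, the conditions hold automatically if the Jacobian has at most one eigenvalue on the imaginary axis. This count is sharp: every spectrum in the closed left half-plane with two or more such eigenvalues occurs in a smooth counterexample. Finally, we prove practical stability of a 3D source seeking law with nonlinear filters, including saturations and a smooth dead zone in the washout stage.

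## I. Introduction

Extremum seeking with a filter tuned to the dither frequency leads, after a change of time scale, to systems of the form

$$\frac{dx}{d\tau}=\varepsilon f_1(x,y,\tau)+\varepsilon^2f_2(x,y,\tau)+\cdots,\qquad \frac{dy}{d\tau}=g_0(x,y)+\varepsilon g_1(x,y,\tau)+\cdots,\tag{1}$$

where $f_1$ is periodic in $\tau$ with zero mean. The slow state then drifts over times of order $\varepsilon^{-2}$. Abdelgalil, Eldesoukey and Taha [1] computed this drift for $g_0=A(y-\varphi_0(x))$, with $A$ a constant Hurwitz matrix and $\varphi_0\in C^3$. Their main theorem states that global asymptotic stability of the averaged system implies singular semi-global practical stability of (1).

More general boundary layers have been treated in other regimes. The theories in [2], [3] allow very general fast dynamics, but apply to (1) on the horizon $\varepsilon^{-1}$, before the drift appears. The results of [4], [5] use a second parameter to make the boundary layer much faster than the dither. The periodic center manifold method of [6] gives averaging to any order, but relies on exponential contraction. Lie bracket averaging [7] has also been extended to hybrid systems [8], global stability [9], higher orders [10] and nonsmooth fields [11]. To our knowledge, none of these works covers a non-hyperbolic boundary layer on the time scale of the dither.

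Asymptotic stability of the boundary layer alone is not enough. Consider, with $w\in\mathbb C$,

$$\dot x=-x+\sqrt\omega\,\mathrm{Re}(w^2e^{-i\omega t}),\qquad \dot w=\omega\left(\tfrac i2-|w|^2\right)w+\sqrt\omega\,w.\tag{2}$$

The fast equilibrium $w=0$ is globally asymptotically stable, and the averaged system is $\dot x=-x$. Yet $w=\omega^{-1/4}e^{i\omega t/2}$ is a solution, and along it $\dot x=-x+1$ for every $\omega$.

In this paper, we replace the Hurwitz hypothesis by a dissipation inequality and finitely many nonresonance conditions (Theorem 2.1). We then determine exactly which spectra of a globally asymptotically stable boundary layer guarantee the conclusion of [1] (Corollary 2.1 and Theorem 2.3). Under additional hypotheses we also obtain a converse and a convergence rate.

The proof uses a corrector, as in the perturbed test function method [12], built from homological equations as in normal form theory [13]. We expand the corrector in powers of the fast velocity $g_0$ instead of the displacement $y-\varphi_0(x)$. This requires no slow manifold, and it leaves a remainder that the dissipation controls. The passage from trajectory approximation to stability follows [14], [3].

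## II. Second Order Averaging with a Nonlinear Boundary Layer

Consider the system

$$\begin{aligned}\dot x&=\sqrt\omega\,f_1(x,y,\omega t)+f_2(x,y,\omega t)+\omega^{-1/2}f_3(x,y,t,\omega),& x(t_0)&=x_0,\\ \dot y&=\omega\,g_0(x,y)+\sqrt\omega\,g_1(x,y,\omega t)+g_2(x,y,t,\omega),& y(t_0)&=y_0,\end{aligned}\tag{3}$$

with $x\in\mathbb R^n$, $y\in\mathbb R^m$ and $\omega\ge1$. Its boundary layer is

$$y'=g_0(x,y),\qquad x\text{ fixed},\tag{4}$$

where a prime denotes differentiation in $\tau=\omega t$. We write $\langle\cdot\rangle$ for the mean over one period in $\tau$, and set

$$\mathcal E=\{(x,y):g_0(x,y)=0\},\qquad A=\partial_yg_0,\qquad B=\partial_xg_0,\qquad Lh=\partial_yh\,g_0.$$

The following two assumptions involve the same integer $N\ge1$.

**Assumption 2.1.**

1. The maps $f_1,f_2,g_1$ are continuous and $T$-periodic in $\tau$, and $\langle f_1\rangle\equiv0$.
2. The map $g_0$ is $C^{N+1}$. The derivatives of $f_1$ in $(x,y)$ up to order $N+1$ exist and are continuous in $(x,y,\tau)$.
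3. The maps $f_3,g_2$ are continuous, and are bounded for $(x,y)$ in compact sets, uniformly in $t$ and $\omega$.

**Assumption 2.2.**

1. *(Boundedness)* For every compact $K_x\subset\mathbb R^n$ there is $\rho_0$ such that, for $x\in K_x$, all solutions of (4) exist for $\tau\ge0$ and satisfy $\limsup_{\tau\to\infty}|y(\tau)|<\rho_0$.
2. *(Dissipation)* For every compact $K\subset\mathbb R^{n+m}$ there is $V\in C^1(\mathbb R^{n+m})$ with
$$LV\le-|g_0|^{N+1}\ \text{ on }K,\qquad \partial_yV=0\ \text{ on }\mathcal E\cap K.\tag{5}$$
3. *(Nonresonance)* At each point of $\mathcal E$, no sum of at most $N$ eigenvalues of $A$, with repetitions allowed, equals $2\pi ik/T$ for an integer $k\ne0$.

Zero eigenvalues are thus permitted. For $(x,y)\in\mathcal E$, let $\xi$ and $\eta$ be the $T$-periodic, zero-mean solutions of

$$\xi'=f_1,\qquad \eta'=A\eta+B\xi+g_1-\langle g_1\rangle.\tag{6}$$

They are unique, and Lemma B.1 gives them explicitly. Define

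$$F(x,y)=\big\langle f_2+\partial_xf_1\,\xi+\partial_yf_1\,\eta\big\rangle.\tag{7}$$

The reduced averaged system is the differential inclusion

$$\dot{\bar x}\in\mathcal F(\bar x):=\mathrm{co}\{F(\bar x,y):g_0(\bar x,y)=0\}.\tag{8}$$

We call (4) *monostable* if it has a globally asymptotically stable equilibrium $\varphi_0(x)$ for each $x$, with $\varphi_0$ continuous. In that case (8) is the equation $\dot{\bar x}=F(\bar x,\varphi_0(\bar x))$, and we write $z=y-\varphi_0(x)$.

Fix a closed set $X\subset\mathbb R^n$ such that $x_0\in X$ implies $x(t)\in X$ along (3), for instance $X=\mathbb R^n$. All stability notions refer to solutions with slow state in $X$, and are defined in Appendix A. The distance to a set $\mathcal S$ is written $|x|_{\mathcal S}$. Solutions of (3) need not be unique, and our statements apply to all of them.

**Theorem 2.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\mathcal S\subset X$ be compact.*

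1. *Suppose that $\mathcal S$ is globally uniformly asymptotically stable for (8), with bound $\beta\in\mathcal{KL}$. Then for all $\Delta,\delta>0$ there are $\rho=\rho(\Delta)$ and $\omega^*$ with the following property. For $\omega>\omega^*$ and $t_0\in\mathbb R$, every solution of (3) with $|x_0|_{\mathcal S}\le\Delta$ and $|y_0|\le\Delta$ exists for all $t\ge t_0$ and satisfies*
$$|x(t)|_{\mathcal S}\le\beta(|x_0|_{\mathcal S},t-t_0)+\delta,\qquad |y(t)|\le\rho.\tag{9}$$
2. *If in addition (4) is monostable, then $\mathcal S$ is singularly semi-globally practically uniformly asymptotically stable for (3).*
3. *Conversely, if (4) is monostable and (8) has unique forward solutions, then the conclusion of part 2 implies that $\mathcal S$ is globally uniformly asymptotically stable for (8).*

**Remark 1.** Part 2 contains [1, Theorem 2.1], whose hypotheses we read as including the uniformity stated in items 2 and 3 of Assumption 2.1. Take $N=1$, and let $V$ be a quadratic Lyapunov function of $z$. The averaged fields also agree. Indeed, $\eta$ differs by a constant from $\varphi_1+\partial_x\varphi_0\,\xi$, with $\varphi_1$ as in [1], and integration by parts turns the Lie bracket term of [1] into $\langle(\partial_xf_1+\partial_yf_1\,\partial_x\varphi_0)\xi\rangle$.

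**Remark 2.** If $g_0=-\nabla_yW(x,y)$ with $W\in C^3$, then dissipation and nonresonance hold with $N=1$ and $V=W$, whatever the critical set of $W$ is. The Hopf boundary layer $w'=(i\nu-|w|^2)w$ is covered with $N=3$ and $T=2\pi$ if none of $\nu,2\nu,3\nu$ is an integer.

In many cases no quantitative information on the boundary layer is needed. Eigenvalues are always counted with algebraic multiplicity.

**Theorem 2.2.** *Let $g_0\in C^2$ satisfy item 1 of Assumption 2.2. Suppose that, for each $x$:*

- *system (4) has finitely many equilibria;*
- *at each of them, $A$ has at most one eigenvalue on the imaginary axis;*
- *some $W_x\in C^1(\mathbb R^m)$ satisfies $\nabla W_x\cdot g_0(x,\cdot)<0$ away from the equilibria.*

*Then Assumption 2.2 holds with $N=1$.*

No regularity of $W_x$ in $x$ is required, and the equilibria may pass through folds and pitchforks. In the monostable case, boundedness follows from the continuity of $\varphi_0$, and $W_x$ exists because a globally asymptotically stable equilibrium of a locally Lipschitz field has a smooth strict Lyapunov function [15, Theorem 4.17]. This gives the following corollary.

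**Corollary 2.1.** *Let Assumption 2.1 hold with $N=1$, and let (4) be monostable. If $A(x,\varphi_0(x))$ has at most one eigenvalue on the imaginary axis for every $x$, then all three parts of Theorem 2.1 hold.*

The eigenvalue count is sharp, and so is the order of nonresonance for $N\ge3$.

**Theorem 2.3.** *In each case below there is a $C^\infty$ monostable system (3) satisfying Assumption 2.1, with $n=1$, $\varphi_0=0$ and averaged system $\dot{\bar x}=-\bar x$, for which $\mathcal S=\{0\}$ violates all three items of Definition A.2.*

1. *The spectrum of $A$ on $\mathcal E$ is any prescribed conjugation-invariant list in the closed left half-plane with at least two entries on the imaginary axis.*
2. *For any prescribed $N\ge3$, Assumption 2.2 holds, except that nonresonance holds only for sums of at most $N-1$ eigenvalues.*

When the dissipation is measured in terms of $z$, the approximation has an explicit rate.

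**Theorem 2.4.** *Let Assumptions 2.1 and 2.2 hold, and let (4) be monostable. Suppose that $\varphi_0,f_2,g_1$ are locally Lipschitz in the state, uniformly in $\tau$, and that on each compact set some $V\in C^1$ satisfies*

$$LV\le-|z|^{N+1},\qquad|\partial_xV|+|\partial_yV|\le C|z|.\tag{10}$$

*Let $(x_0,y_0)$ range over a compact set for which the solutions of (8) with $\bar x(0)=x_0$ exist on $[0,\theta]$. Then, for large $\omega$ and uniformly in the initial data and $t_0$,*

$$\sup_{0\le s\le\theta}|x(t_0+s)-\bar x(s)|\le C'\omega^{-1/(2N)}.$$

*For odd $N$ the exponent cannot be improved.*

For the class in [1] the rate is $\omega^{-1/2}$, where the estimates in that paper give $\omega^{-1/4}$. The sharpness statements are proved in Section IV, and the remaining statements in Appendices B–D.

## III. 3D Source Seeking with Nonlinear Filters

We use the vehicle and sensor placement of [1]:

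$$\dot p=v\,Re_1,\qquad\dot R=R\,(\omega\hat e_1+\Omega_\perp\hat e_3),\qquad p_s=p+\omega^{-1/2}Re_2.\tag{11}$$

Here $R\in\mathrm{SO}(3)$, the $e_i$ are the standard unit vectors, and $\hat u$ is the matrix of the cross product with $u$. The sensor measures a signal strength $c(p_s)$. We keep the feedback of [1], but allow both filter stages to be nonlinear:

$$\begin{gathered}v=2\sqrt\omega\cos(2\omega t-c(p_s)),\qquad\Omega_\perp=\sqrt\omega\,(y_2-y_1),\\ \dot y_1=\omega\,\sigma_1(y_2-y_1),\qquad\dot y_2=\omega\,\sigma_2(c(p_s)-y_2).\end{gathered}\tag{12}$$

**Assumption 3.1.** The functions $c,\sigma_1,\sigma_2$ are $C^2$, and:

1. $c(p)\to-\infty$ as $|p|\to\infty$, and $c$ has a single critical point $p^*$;
2. $s\sigma_2(s)>0$ for $s\ne0$, and $\sigma_2'(0)>0$;
3. for some $d\ge0$, $\sigma_1=0$ on $[-d,d]$ and $s\sigma_1(s)>0$ for $|s|>d$.

The filter in [1] is $\sigma_1(s)=\sigma_2(s)=s$. The choice $\sigma_1(s)=s^3$ makes the fast equilibrium non-hyperbolic, and a dead zone $d>0$ produces a continuum of equilibria.

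Following [1], set $R_0=\exp(\tau\hat e_1)$ and $Q=RR_0^\intercal=[q_1,q_2,q_3]$. We take $x=(p,Q)\in X=\mathbb R^3\times\mathrm{SO}(3)\subset\mathbb R^{12}$.

**Proposition 3.1.** *Under Assumption 3.1, the system (11)–(12) satisfies the conclusion of part 1 of Theorem 2.1 for $\mathcal S=\{p^*\}\times\mathrm{SO}(3)$ and some $\beta\in\mathcal{KL}$. If $d=0$, it also satisfies the conclusion of part 2.*

*Proof.* Put $\zeta=y_2-y_1$ and $r=QR_0e_2=q_2\cos\tau+q_3\sin\tau$. Then $\dot p=vq_1$ and $\dot Q=\sqrt\omega\,\zeta\,Q\widehat{R_0e_3}$, so that $\dot q_1=\sqrt\omega\,\zeta r$. Taylor's theorem puts the system in the form (3), with

$$\begin{aligned}f_1&=\big(2\cos(2\tau-c)\,q_1,\ \zeta Q\widehat{R_0e_3}\big),& f_2&=\big(2\sin(2\tau-c)(\nabla c\cdot r)\,q_1,\ 0\big),\\ g_0&=\big(\sigma_1(\zeta),\ \sigma_2(c-y_2)\big),& g_1&=\big(0,\ \sigma_2'(c-y_2)\,\nabla c\cdot r\big),\end{aligned}$$

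where $c=c(p)$. Assumption 2.1 holds with $N=1$.

The function $V=2\int_0^\zeta\sigma_1+2\int_0^{c-y_2}\sigma_2$ satisfies

$$LV=2\sigma_1\sigma_2-2\sigma_1^2-2\sigma_2^2\le-|g_0|^2,$$

and $\partial_yV=0$ on $\mathcal E=\{y_2=c,\ |\zeta|\le d\}$. Along (4), $y_2$ tends to $c$ and $y_1$ moves only toward $y_2$. Solutions are therefore bounded, and approach $\mathcal E$ by LaSalle's principle. On $\mathcal E$ the eigenvalues of $A$ are $-a$ and $-b$, where $a=\sigma_1'(0)\ge0$ and $b=\sigma_2'(0)>0$. Hence Assumption 2.2 holds. If $d=0$, then $V$ is positive definite about the equilibrium, so (4) is monostable.

We now evaluate (7). We have $\xi=(\sin(2\tau-c)\,q_1,\ \zeta Q\widehat{R_0e_2})$. By (6), $\eta_2-\eta_1$ is the periodic response of the transfer function

$$\Gamma(s)=\frac{bs}{(s+a)(s+b)}$$

to the input $\nabla c\cdot(r+\sin(2\tau-c)\,q_1)$. Write $\Gamma(i)=\kappa+i\mu$. The first harmonic of $\eta_2-\eta_1$ is then $\nabla c\cdot(\kappa r+\mu r')$, and

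$$\kappa=\frac{b(a+b)}{(1+a^2)(1+b^2)}>0.$$

Products of first and second harmonics have zero mean, and $\widehat{R_0e_2}\,R_0e_2=0$. The $(p,q_1)$ components of $F$ are therefore independent of $\zeta$, and every solution of (8) in $X$ satisfies

$$\dot p=q_1q_1^\intercal\nabla c,\qquad\dot q_1=\frac\kappa2(I-q_1q_1^\intercal)\nabla c-\frac\mu2\,q_1\times\nabla c.\tag{13}$$

The function $c(p^*)-c(p)$ is proper on $\mathbb R^3\times\mathbb S^2$ and positive for $p\ne p^*$. Its derivative along (13) is $-(q_1\cdot\nabla c)^2$. If this vanishes along a solution, then $p$ is constant and

$$0=\frac d{dt}(q_1\cdot\nabla c)=\frac\kappa2|\nabla c|^2,$$

so $p=p^*$. By LaSalle's principle, $\{p^*\}\times\mathbb S^2$ is globally asymptotically stable for (13). The stability is uniform because the set is compact and the system is autonomous. Since $|x|_{\mathcal S}=|p-p^*|$ on $X$, Theorem 2.1 applies. ∎

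## IV. Examples and Counterexamples

In this section $\varepsilon=\omega^{-1/2}$, $f_3=g_2=0$ and $T=2\pi$. Other periods are reached by rescaling $\omega$, which multiplies $g_0$ by a positive constant.

### A. A non-differentiable quasi-steady state

Consider

$$\dot x=\sqrt\omega\,y\cos\omega t,\qquad\dot y=\omega(x-y^3).$$

Here $\varphi_0(x)=x^{1/3}$, so the derivative $\partial_x\varphi_0$ used in the formulas of [1] does not exist at the origin. Equations (6) give $\xi=y\sin\tau$ and $\eta=y(3y^2\sin\tau-\cos\tau)/(1+9y^4)$. Thus

$$\dot{\bar x}=-\frac{\bar x^{1/3}}{2(1+9\bar x^{4/3})}.$$

By Corollary 2.1, the origin is singularly semi-globally practically uniformly asymptotically stable.

### B. Proof of Theorem 2.3, part 1

The prescribed list contains a pair $\pm i\nu$ with $\nu\ge0$, where $\nu=0$ stands for a double zero. Realize the remaining entries by a real normal matrix $A_1$ and the decoupled boundary layer $v'=A_1v-|v|^2v$. This part is globally asymptotically stable, and we keep $v=0$.

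Choose positive integers $l_j$ and $k_j\ge2$ such that $l_j/k_j\in(\nu,\nu+1)$ decreases strictly to $\nu$. Put

$$r_j=(l_j/k_j-\nu)^{1/2},\qquad\mu_j=\frac{r_j^{k_j}}{k_j!\,l_j!},\qquad c_j=2^{-j}\min_{1\le h\le j}\frac{\mu_h}h.$$

Let $\psi(s)=e^{-1/s}$ for $s>0$ and $\psi(s)=0$ otherwise, and define $D(s)=\sum_{j\ge1}c_j\psi(s-r_{j+1}^2)$. Then $D$ is smooth, $D(0)=0$, and $D>0$ on $(0,\infty)$. Moreover,

$$\varepsilon_j:=D(r_j^2)\le\sum_{h\ge j}c_h\le\mu_j/j.$$

For $w\in\mathbb C$, take

$$g_0=\big(i(\nu+|w|^2)-D(|w|^2)\big)w,\qquad g_1=w,\qquad f_1=\sum_{j\ge1}\frac{\mathrm{Re}(w^{k_j}e^{-il_j\tau})}{k_j!\,l_j!},\qquad f_2=-x.$$

The pairs $(k_j,l_j)$ are distinct, so the series converges locally uniformly with all its derivatives. It has zero mean in $\tau$. Since $|w|'=-D(|w|^2)|w|$, the boundary layer is monostable, and its eigenvalues are $\pm i\nu$.

Both $f_1$ and its first derivatives vanish at $w=0$. Hence $F=-x$, even when resonance makes $\eta$ non-unique.

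For $\omega_j=\varepsilon_j^{-2}$, the function $w=r_j\exp(il_j\omega_jt/k_j)$ is an exact solution. Along it, $f_1$ is periodic in $t$. Its $j$th term equals $\mu_j$, and every other term has zero mean. The solution with $x(0)=0$ therefore approaches a periodic function of mean $\mu_j/\varepsilon_j\ge j$.

Thus $\omega_j\to\infty$ and the initial states tend to zero, while $\limsup_{t\to\infty}x(t)\ge j$. This violates each item of Definition A.2. ∎

### C. Proof of Theorem 2.3, part 2

For $y=(w,s)\in\mathbb C\times\mathbb R$, take

$$g_0=\big((i/N+s^4-|w|^2)w,\ -s^{2N+1}\big),\qquad g_1=(0,1),\qquad f_1=\mathrm{Re}(w^Ne^{-i\tau}),\qquad f_2=-x.$$

The function $V=|w|^{N-1}+2s^2$ is $C^1$, proper and positive definite. Young's inequality gives

$$s^4|w|^{N-1}\le\tfrac2{N+1}s^{2N+2}+\tfrac{N-1}{N+1}|w|^{N+1},$$

and therefore $LV\le-|w|^{N+1}-2s^{2N+2}$. So (4) is monostable. Since $|g_0|\le C(|w|+s^2)$ on compact sets, a multiple of $V$ satisfies (5).

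The eigenvalues are $0$ and $\pm i/N$, so sums of at most $N-1$ of them are nonresonant. Again $F=-x$. However, $s=\varepsilon^{1/(2N+1)}$, $w=s^2e^{i\omega t/N}$ is an exact solution, and along it

$$\dot x=-x+\varepsilon^{-1/(2N+1)}.$$

As $\varepsilon\to0$, this fast solution tends to zero and the drift diverges. Each item of Definition A.2 fails. ∎

### D. Sharpness of the rate

For odd $N$, the system $\dot x=-x+y$, $\dot y=-\omega y^N+\sqrt\omega$ satisfies the hypotheses of Theorem 2.4 with $V=y^2/2$. It has the solution $y=\omega^{-1/(2N)}$, $x=(1-e^{-t})\,\omega^{-1/(2N)}$, whereas $\bar x\equiv0$.

## V. Conclusion

Second order averaging with a singular perturbation does not require a hyperbolic boundary layer or a smooth quasi-steady state. For ultimately bounded boundary layers, dissipation, smoothness and nonresonance of matching order suffice. Among monostable boundary layers, the spectrum alone guarantees the transfer of stability exactly when at most one eigenvalue lies on the imaginary axis. For an individual system with more such eigenvalues, Assumption 2.2 is sufficient, but we do not claim that it is necessary.

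## Appendix A. Definitions

**Definition A.1.** A compact set $\mathcal S\subset X$ is *globally uniformly asymptotically stable* for (8) if there is $\beta\in\mathcal{KL}$ such that every absolutely continuous solution $\bar x:[0,\theta]\to X$ satisfies $|\bar x(t)|_{\mathcal S}\le\beta(|\bar x(0)|_{\mathcal S},t)$. We may assume $\beta(r,0)\ge r$.

As usual, such a bound is equivalent to stability, uniform boundedness and uniform attractivity taken together; see [15, Lemma 4.5].

**Definition A.2** (from [1]). Let (4) be monostable. The set $\mathcal S$ is *singularly semi-globally practically uniformly asymptotically stable* for (3) if the following hold. Each conclusion is required for all $\omega>\omega^*$, all $t_0$, and all solutions with $|x_0|_{\mathcal S}<\delta_x$ and $|z(t_0)|<\delta_z$.

1. For all $\epsilon_x,\epsilon_z>0$ there are $\delta_x,\delta_z,\omega^*>0$ such that $|x(t)|_{\mathcal S}<\epsilon_x$ and $|z(t)|<\epsilon_z$ for $t\ge t_0$.
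2. For all $\epsilon_x,\epsilon_z,\delta_x,\delta_z>0$ there are $T_f,\omega^*>0$ such that $|x(t)|_{\mathcal S}<\epsilon_x$ for $t\ge t_0+T_f$, and $|z(t)|<\epsilon_z$ for $t\ge t_0+T_f/\omega$.
3. For all $\delta_x,\delta_z>0$ there are $\epsilon_x,\epsilon_z,\omega^*>0$ such that $|x(t)|_{\mathcal S}<\epsilon_x$ and $|z(t)|<\epsilon_z$ for $t\ge t_0$.

## Appendix B. Trajectory Approximation

Assumptions 2.1 and 2.2 are in force in Appendices B and C. We write $\varepsilon=\omega^{-1/2}$ and fix a compact set $K\subset\mathbb R^{n+m}$. Time integrals are taken along a solution of (3) that stays in $K$, over an interval of bounded length, and $J=\int|g_0|\,dt$. Constants may depend on $K$ and on the bound for the length, but not on $\omega$, the initial time or the solution.

We use the following consequence of compactness. If $a,b\ge0$ are continuous on $K$ and $a$ vanishes wherever $b$ does, then for each $\delta>0$ there is $C_\delta$ with

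$$a\le\delta+C_\delta b\quad\text{on }K.\tag{14}$$

**Proposition B.1.** *Let $\omega_k\to\infty$, and let $(x_k,y_k)$ be corresponding solutions of (3) that stay in $K$ on $[t_k,t_k+\theta_k]$, where $\theta_k\to\theta<\infty$. Then a subsequence of the functions $s\mapsto x_k(t_k+\min\{s,\theta_k\})$ converges uniformly, and its limit solves (8) on $[0,\theta]$.*

The proof rests on four lemmas. The first solves periodic linear equations without inverting the coefficient matrix.

**Lemma B.1.** *Let $M$ have no eigenvalue $2\pi ik/T$ with $k\in\mathbb Z\setminus\{0\}$. Let $b$ be continuous and $T$-periodic with zero mean. Then $v'=Mv+b$ has exactly one $T$-periodic solution with zero mean, namely*

$$v(\tau)=-\Psi(T)^{-1}\int_0^T\Psi(s)\,b(\tau-s)\,ds,\qquad\Psi(s)=\int_0^se^{\sigma M}d\sigma.$$

*The kernel depends smoothly on $M$.*

*Proof.* An eigenvalue $\lambda$ of $M$ gives the eigenvalue $(e^{T\lambda}-1)/\lambda$ of $\Psi(T)$, read as $T$ when $\lambda=0$. So $\Psi(T)$ is invertible. The function $v$ is periodic with zero mean. Write the integral as $\int_{\tau-T}^\tau\Psi(\tau-\sigma)b(\sigma)\,d\sigma$ and differentiate. Using $\Psi(0)=0$, $\Psi'=M\Psi+I$ and $\langle b\rangle=0$, we get $v'=Mv+b$. Uniqueness follows by comparing Fourier coefficients. ∎

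**Lemma B.2.** *There are $T$-periodic maps $u(x,y,\tau)$ of class $C^1$ and $G(x,y,\tau)$ of class $C^0$ such that $\langle G\rangle=F$ on $\mathcal E\cap K$ and, along solutions in $K$,*

$$\Big|\frac d{dt}\big(x-\varepsilon u(x,y,\omega t)\big)-G(x,y,\omega t)\Big|\le C\big(\varepsilon^{-1}|g_0|^{N+1}+|g_0|+\varepsilon\big).\tag{15}$$

*If $f_2$ and $g_1$ are locally Lipschitz in the state, uniformly in $\tau$, then so is $G$.*

*Proof.* By continuity of eigenvalues, the nonresonance condition holds on an open set $\mathcal O\supset\mathcal E$. For $j$-linear maps $U:(\mathbb R^m)^j\to\mathbb R^n$, define

$$(\mathcal A_jU)[v_1,\dots,v_j]=\sum_{l=1}^jU[v_1,\dots,Av_l,\dots,v_j].$$

The eigenvalues of $\mathcal A_j$ are the sums of $j$ eigenvalues of $A$. On $\mathcal O$, Lemma B.1 therefore defines periodic, zero-mean, $j$-linear maps $U_j(x,y,\tau)$ by

$$U_0'=f_1,\qquad U_j'+\mathcal A_jU_j=-\partial_yU_{j-1},\qquad1\le j\le N.\tag{16}$$

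Here the last argument of $\partial_yU_{j-1}$ is the direction of differentiation. By induction, each right-hand side has zero mean, and $U_j$ has $N+1-j$ jointly continuous derivatives in $(x,y)$. By (16), each $U_j$ is also $C^1$ in $\tau$.

Let $\chi(x,y)$ be smooth, compactly supported in $\mathcal O$, and equal to $1$ on an open neighborhood $\mathcal O_1$ of $\mathcal E\cap K$. Set

$$u=\chi\sum_{j=0}^NU_j[g_0,\dots,g_0],\qquad G=\chi\big(f_2-(\partial_xU_0+U_1B)f_1-(\partial_yU_0+U_1A)g_1\big).$$

Since $Lg_0=Ag_0$, the equations (16) make the following expression telescope on $\mathcal O_1$:

$$(\partial_\tau+L)u-f_1=\partial_yU_N[g_0,\dots,g_0]=O(|g_0|^{N+1}).$$

On $\mathcal O_1$ we also have

$$f_2-\partial_xu\,f_1-\partial_yu\,g_1-G=O(|g_0|),$$

because every term omitted from $G$ retains a factor $g_0$. Both bounds extend to $K$, since $|g_0|$ is bounded below on $K\setminus\mathcal O_1$. The chain rule gives

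$$\frac d{dt}(x-\varepsilon u)=\varepsilon^{-1}\big(f_1-(\partial_\tau+L)u\big)+f_2-\partial_xu\,f_1-\partial_yu\,g_1+O(\varepsilon),$$

and (15) follows. The Lipschitz claim holds because $U_0$ is $C^2$ and $U_1,A,B$ are $C^1$ in the state.

It remains to compute $\langle G\rangle$ on $\mathcal E\cap K$. There $f_1=\xi'$ and $\partial_yU_0+U_1A=-U_1'$. Integration by parts in $\tau$ yields

$$\langle G\rangle=\langle f_2+\partial_xf_1\,\xi\rangle+\langle U_1'(B\xi+g_1)\rangle.$$

By (6), $\langle U_1'\rangle=0$ and (16), the last term equals

$$\langle U_1'(\eta'-A\eta)\rangle=-\langle(U_1''+U_1'A)\eta\rangle=\langle\partial_yf_1\,\eta\rangle.$$

Hence $\langle G\rangle=F$. ∎

**Lemma B.3.** *Let $h(x,y,\tau)$ be continuous and $T$-periodic. For each $\delta>0$ there is $C_\delta$ such that*

$$\Big|\int\big(h(x,y,\omega t)-\langle h\rangle(x,y)\big)\,dt\Big|\le\delta+C_\delta(J+\varepsilon).$$

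*If $h$ is locally Lipschitz in the state, uniformly in $\tau$, one may take $\delta=0$.*

*Proof.* Suppose first that $h$ has continuous derivatives in $(x,y)$. The function $H=\int_0^\tau(h-\langle h\rangle)\,d\sigma$ is periodic. Since $\varepsilon^2(|\dot x|+|\dot y|)\le|g_0|+C\varepsilon$, we have

$$\frac d{dt}\,\varepsilon^2H(x,y,\omega t)=h-\langle h\rangle+O(|g_0|+\varepsilon).$$

Integration gives the bound with $\delta=0$. The constant depends on $h$ only through bounds for $h$ and its first state derivatives on $K$.

A continuous $h$ is uniformly approximated on $K\times\mathbb R$ by its mollifications in $(x,y)$, which proves the first claim. If $h$ is locally Lipschitz, these mollifications have uniformly bounded derivatives, which proves the second. ∎

The next lemma controls the singular term in (15).

**Lemma B.4.** *As $\varepsilon\to0$, both $J$ and $\varepsilon^{-1}\int|g_0|^{N+1}dt$ tend to zero, uniformly over solutions in $K$.*

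*Proof.* Take $V$ from (5), and let $h=\partial_xV\,f_1+\partial_yV\,g_1$. Then $\dot V=\varepsilon^{-2}LV+\varepsilon^{-1}h+O(1)$. Multiplying by $\varepsilon$ and integrating, we obtain

$$\varepsilon^{-1}\int|g_0|^{N+1}dt\le\int h\,dt+C\varepsilon.\tag{17}$$

Since $h$ is bounded, Hölder's inequality gives $J\le C\varepsilon^{1/(N+1)}$.

Now $\langle h\rangle=\partial_yV\,\langle g_1\rangle$ vanishes on $\mathcal E\cap K$. By Lemma B.3 and (14), the right-hand side of (17) is at most $C\delta+C_\delta(J+\varepsilon)$ for every $\delta>0$. Let $\varepsilon\to0$ and then $\delta\to0$. ∎

*Proof of Proposition B.1.* Integrate (15) and apply Lemmas B.3 and B.4. Uniformly for $0\le s\le\theta_k$,

$$x_k(t_k+s)=x_k(t_k)+\int_{t_k}^{t_k+s}\langle G\rangle(x_k,y_k)\,dt+o(1).\tag{18}$$

The integrands are uniformly bounded. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a Lipschitz function $\bar x$.

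Fix $s\in(0,\theta)$ at which $\bar x$ is differentiable, and put $\mathcal C=\mathcal F(\bar x(s))$. This set is nonempty because $J\to0$. It is convex, and it is compact by item 1 of Assumption 2.2. By (14),

$$\mathrm{dist}\big(\langle G\rangle(x,y),\mathcal C\big)\le\delta+C_\delta\big(|g_0(x,y)|+|x-\bar x(s)|\big)\quad\text{on }K.$$

Average this over $[t_k+s,t_k+s+h]$, use the convexity of the distance to $\mathcal C$, and let $k\to\infty$. Then (18) and Lemma B.4 give

$$\mathrm{dist}\Big(\frac{\bar x(s+h)-\bar x(s)}h,\mathcal C\Big)\le\delta+CC_\delta h.$$

Letting $h\to0$ and then $\delta\to0$ shows that $\dot{\bar x}(s)\in\mathcal C$. ∎

## Appendix C. Stability and Convergence Rates

In the time $\tau$, system (3) reads $(x,y)'=(0,g_0)+O(\varepsilon)$, uniformly on compact sets. Two lemmas on the fast state follow from this.

**Lemma C.1.** *For each compact $K_x$ and each $\Delta>0$ there is $\rho$ such that, for large $\omega$, every solution with $|y_0|\le\Delta$ satisfies $|y(t)|\le\rho$ as long as $x$ stays in $K_x$.*

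*Proof.* We may assume $\Delta\ge\rho_0$. From each point of $K_x\times\{|y|\le\Delta\}$, the solution of (4) satisfies $|y(\tau_1)|<\Delta$ at some time $\tau_1\ge1$. By Grönwall's inequality, for small $\varepsilon$ every solution of (3) starting near that point stays within distance $1$ of this solution for a fast time $\tau_1$, and ends with $|y|<\Delta$.

Finitely many such neighborhoods cover the set, which gives a common bound $\rho$ and a common threshold for $\omega$. The argument can be repeated while $x\in K_x$, and each repetition lasts at least one unit of fast time. ∎

**Lemma C.2.** *Let (4) be monostable. For each compact $K$ and each $\delta>0$ there are $\delta',\tau_f>0$ with the following property for large $\omega$. A solution that stays in $K$ on $[t_0,t]$ satisfies $|z(t)|<\delta$ whenever $|z(t_0)|<\delta'$ or $\omega(t-t_0)\ge\tau_f$.*

*Proof.* Otherwise there are counterexamples with $\delta'=1/k$, $\tau_f=k$ and $\omega>k$. Pass to fast time and place the final instant at $\tau=0$.

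If the lengths of the intervals are unbounded, a subsequence converges locally uniformly to a bounded solution of (4) on $(-\infty,0]$ with $|z(0)|\ge\delta$. This is impossible, since a globally asymptotically stable equilibrium attracts compact sets uniformly.

If the lengths are bounded, the initial values of $z$ tend to zero. A subsequence then converges to a solution of (4) that starts at the equilibrium and ends with $|z|\ge\delta$. This contradicts uniqueness for (4). ∎

*Proof of Theorem 2.1.* For part 1, let $K_x=\{x\in X:|x|_{\mathcal S}\le\beta(\Delta,0)+1\}$. Take $\rho$ from Lemma C.1, and set $K=K_x\times\{|y|\le\rho\}$. Put $r=\min\{\Delta,\delta,1\}$, and choose $\theta>0$ with $\beta(\Delta,\theta)\le r/2$.

For large $\omega$, every solution that stays in $K$ on $[t_1,t_1+s]$, with $s\le2\theta$, satisfies

$$|x(t_1+s)|_{\mathcal S}\le\beta(|x(t_1)|_{\mathcal S},s)+r/2.\tag{19}$$

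Indeed, by Proposition B.1, a sequence of counterexamples with $\omega\to\infty$ would produce a solution of (8) in $X$ that violates Definition A.1.

Apply (19) successively with $t_1=t_0,\ t_0+\theta,\ t_0+2\theta,\dots$. While the solution stays in $K$, we obtain $|x(t)|_{\mathcal S}\le\beta(|x_0|_{\mathcal S},t-t_0)+r/2$ for $t\le t_0+\theta$, and $|x(t)|_{\mathcal S}\le r$ afterwards. Thus $|x|_{\mathcal S}$ never reaches $\beta(\Delta,0)+1$. By Lemma C.1, the solution stays in $K$ and exists for all $t\ge t_0$. This proves (9).

For part 2, the continuity of $\varphi_0$ turns bounds on $|x_0|_{\mathcal S}$ and $|z(t_0)|$ into a bound on $|y_0|$. Estimate (9) then gives item 3 of Definition A.2, and the statements about $x$ in items 1 and 2. It also confines the solutions to a fixed compact set, so Lemma C.2 gives the statements about $z$.

For part 3, fix $x_0\in X$ and take $y_0=\varphi_0(x_0)$. By item 3 of Definition A.2, the solutions stay in a compact set for all large $\omega$. By Proposition B.1 and uniqueness, they converge on bounded intervals to the solution of (8) from $x_0$. Passing to the limit in the three items gives stability, uniform attractivity and uniform boundedness for (8). ∎

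*Proof of Theorem 2.4.* By Lemma B.2, $\bar f(x)=F(x,\varphi_0(x))$ is locally Lipschitz. The averaged trajectories under consideration therefore fill a compact set. Let $K_x$ be its closed unit neighborhood, and let $K=K_x\times\{|y|\le\rho\}$. Here $\rho$ is given by Lemma C.1, enlarged if necessary so that $K$ contains the graph of $\varphi_0$ over $K_x$.

While the solution stays in $K$, (10) gives $\dot V\le-\varepsilon^{-2}|z|^{N+1}+C\varepsilon^{-1}|z|$. By Hölder's inequality, $I=\int|z|^{N+1}dt$ satisfies

$$I\le C\varepsilon^2+C\varepsilon I^{1/(N+1)}.$$

Hence $I\le C\varepsilon^{1+1/N}$ and $\int|z|\,dt\le C\varepsilon^{1/N}$.

On $K$ we have $|g_0|\le C|z|$ and $|\langle G\rangle(x,y)-\bar f(x)|\le C|z|$. Integrating (15) and using Lemma B.3 with $\delta=0$, we find

$$\Big|x(t)-x_0-\int_{t_0}^t\bar f(x(s))\,ds\Big|\le C\varepsilon^{1/N}.$$

Grönwall's inequality gives the stated estimate as long as $x\in K_x$. For small $\varepsilon$, that estimate prevents $x$ from leaving $K_x$ before $t_0+\theta$. Sharpness was shown in Section IV-D. ∎

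## Appendix D. Construction of the Dissipation Function

*Proof of Theorem 2.2.* Nonreal eigenvalues come in pairs, so the only possible eigenvalue on the imaginary axis is a simple zero. Nonresonance therefore holds for $N=1$.

Both conditions in (5) are preserved by a partition of unity in $x$, because they involve no $x$-derivative. It thus suffices to construct $V$ for $x$ near a given point $x_*$ and $y$ in a given closed ball $\mathcal B$.

*Step 1: near an equilibrium.* We use a Lyapunov–Schmidt reduction. Choose affine coordinates $(a,b)\in\mathbb R\times\mathbb R^{m-1}$ centered at an equilibrium of $g_0(x_*,\cdot)$, in which its Jacobian is $\mathrm{diag}(0,H)$ with $H$ hyperbolic. If there is no zero eigenvalue, omit $a$ and the corresponding terms below. If zero is the only eigenvalue, omit $b$. Write (4) as $a'=p$, $b'=q$.

Solving Lyapunov equations on the stable and unstable subspaces of $H$ gives a symmetric, possibly indefinite, matrix $\Pi$ with $\Pi H+H^\intercal\Pi\le-I$. By the implicit function theorem, $q=0$ is locally a $C^2$ graph $b=h(x,a)$, and $|b-h(x,a)|\le C|q|$. Put $p_0(x,a)=p(x,a,h(x,a))$ and

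$$V_{\rm loc}=q^\intercal\Pi q-\int_0^ap_0(x,s)\,ds.$$

At the base point, $\partial_bp=0$, $\partial_aq=0$ and $\partial_bq=H$. Consequently, as $(x,a,b)\to(x_*,0,0)$,

$$p_0=p+o(1)|q|,\qquad Lq=Hq+o(1)(|p|+|q|).$$

On a small neighborhood of the base point it follows that

$$LV_{\rm loc}=2q^\intercal\Pi\,Lq-p_0p\le-\tfrac12(p^2+|q|^2).$$

Where $p=q=0$ we also have $p_0=0$, and hence $\partial_yV_{\rm loc}=0$. So a multiple of $V_{\rm loc}$ satisfies (5) locally.

Using cutoffs in $y$ with disjoint supports, combine these finitely many functions into a single $C^1$ function $V_0$. For $x$ near $x_*$, it satisfies (5) for $y$ in an open neighborhood $\mathcal N$ of the equilibria of $g_0(x_*,\cdot)$.

*Step 2: away from the equilibria.* Let $W=W_{x_*}$, and let $\Phi_s$ be the flow of (4) at $x_*$. Fix $y_*$ in the compact set $Z=\mathcal B\setminus\mathcal N$. Since $W(\Phi_sy_*)$ is strictly decreasing in $s$, for some $s\ge0$ it differs from the finitely many values of $W$ at equilibria. The function $\tilde W=W\circ\Phi_s$ takes those same values at the equilibria, and satisfies $L\tilde W<0$ elsewhere when $x=x_*$.

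Choose a compact interval $\mathcal I$ that contains $\tilde W(y_*)$ in its interior and contains no equilibrium value. Let $\gamma$ be smooth and nondecreasing, with $\gamma'$ supported in $\mathcal I$ and positive at $\tilde W(y_*)$.

On the compact set $\mathcal B\cap\tilde W^{-1}(\mathcal I)$, the inequality $L\tilde W<0$ persists for $x$ near $x_*$. For such $x$ and all $y\in\mathcal B$, we therefore have $L(\gamma\circ\tilde W)\le0$, and the gradient of $\gamma\circ\tilde W$ vanishes at points of $\mathcal E$. The inequality is strict near $(x_*,y_*)$.

Cover $Z$ by finitely many such neighborhoods, add the corresponding functions, and rescale. This gives $W_*\in C^1(\mathbb R^m)$ and a small compact neighborhood $\mathcal U$ of $x_*$ such that

$$LW_*\le0\ \text{on }\mathcal U\times\mathcal B,\qquad LW_*\le-1\ \text{on }\mathcal U\times Z,\qquad\nabla W_*=0\ \text{on }\mathcal E\cap(\mathcal U\times\mathcal B).$$

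In particular, $\mathcal E$ does not meet $\mathcal U\times Z$.

*Step 3: gluing.* Set $V=V_0+MW_*$ with $M>0$. On $\mathcal U\times(\mathcal B\cap\mathcal N)$, condition (5) follows from Step 1 and the properties of $W_*$. On $\mathcal U\times Z$, it holds once $M$ exceeds the maximum of $LV_0+|g_0|^2$ on that set. ∎
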